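# Time-Sensitive Influence Maximization for All Log-Convex Freshness Functions at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

In time-sensitive influence maximization, a freshness function fixes the value of an activation according to its time. The best seeds depend strongly on this function, which is rarely known. We ask for a short list of seed sets such that every set of $k$ seeds is nearly matched by one member of the list under all log-convex freshness functions simultaneously. This class contains exponential, hyperbolic and power-law decay and all their mixtures.

For $n$ nodes, integer delays and time horizon $D$, let $M=\ln D+\sqrt{\ln n\ln D}$. We prove that $\exp(O(M/\varepsilon))$ seed sets suffice for a factor $1-\varepsilon$, for every budget and diffusion model. The order $M$ is optimal. For each constant factor there is $c>0$ such that $\exp(\Omega(M))$ sets can be necessary when $\ln n\le D\le n^c$ and $M\le k\le n^{1/3}$.

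Under the Delayed Independent Cascade and Delayed Linear Threshold models, for fixed $\varepsilon$ and $D\le n^{1/(\ln\ln n)^7}$, a randomized polynomial-time algorithm finds a list of $n^{o(1)}$ sets with factor $1-1/e-\varepsilon$. It uses no extra seeds. Lists this short need not exist for linear decay or for hard deadlines.

**Keywords:** Approximation analysis; Influence maximization; Pareto frontier; Robust optimization; Time-sensitive diffusion

## 1. Introduction

Influence maximization asks for $k$ members of a social network whose activation starts the largest expected cascade [2]. Mohammadi, Saraee and Mirzaei [1] observed that speed matters as well as reach. In their Time-Sensitive Influence Maximization (TSIM) problem, a node activated at time $t$ is worth $\varphi(t)$, for a given decreasing *freshness function* $\varphi$. They proved that the greedy algorithm has ratio $1-1/e$ under the Delayed Independent Cascade (DIC) and Delayed Linear Threshold (DLT) models, and they asked for scalable algorithms.

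Their experiments expose a further difficulty. On the Epinions network, the 50 seeds chosen for $\varphi(t)=1$ and the 50 chosen for $\varphi(t)=e^{-2t}$ share only four nodes [1, Table 3]. Yet a campaign seldom knows how quickly its message will go stale, and its sponsors may disagree about the value of time. Solving TSIM once for each $\varphi$ does not settle the matter, since only one seed set can be used, and the best compromise may be optimal for no single $\varphi$.

We therefore study the whole trade-off between speed and reach. A *frontier* is a list of seed sets in which every possible seed set is nearly matched, by a single member, under all freshness functions of a class. We take the class of log-convex functions, whose rate of decay never increases. In economics this property is known as decreasing impatience [3].

Throughout, delays are integers, activations are counted up to a horizon $D$, and
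$$M=\ln D+\sqrt{\ln n\,\ln D}.$$
Our contributions are the following.

- **The frontier is small.** In any diffusion model, $\exp(O(M/\varepsilon))$ seed sets form a frontier with factor $1-\varepsilon$ (Theorem 1). For fixed $\varepsilon$ and $D=n^{o(1)}$ this is $n^{o(1)}$, whatever the budget.
- **It can be found with the greedy ratio.** Under DIC and DLT, for fixed $\varepsilon$ and $D\le n^{1/(\ln\ln n)^7}$, we compute a frontier with factor $1-1/e-\varepsilon$ in randomized polynomial time. If an additive error of $\zeta$ times the value of the best single seed is allowed, the time is $k(n+|E|)\,n^{o(1)}/\zeta$ (Theorem 2). For such horizons, robust TSIM over any number of log-convex functions can thus be approximated within the budget (Corollary 1).
- **The size bound is tight.** For any constant factor there is $c>0$ such that exponential decay alone can force $\exp(\Omega(M))$ sets, when $\ln n\le D\le n^c$ and $M\le k\le n^{1/3}$ (Theorem 3).
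- **Convexity is not enough.** For suitable budgets and subpolynomial horizons, linear decay can force $n^{\Omega(1)}$ sets, and deadlines can force superpolynomially many (Theorem 4).

Section 2 discusses earlier work. Section 3 proves the upper bound and gives the algorithm. Section 4 contains the application and the lower bounds, and Section 5 concludes.

## 2. Related works

Kempe et al. [2] established the greedy guarantee for influence maximization. Chen et al. [4] and Liu et al. [5] added deadlines. General decay functions were studied in [1], by Cohen et al. [6] and by Khan [7]. The sketches of [6] evaluate a given seed set under a decay function chosen at query time. Reverse sampling is due to Borgs et al. [8], and the dependence of its running time on $k$ was recently removed [9,10]. These algorithms optimize one objective at a time.

Maximizing the minimum of many submodular functions is inapproximable without extra elements [11]. He and Kempe [12] proved the same for influence maximization with uncertain network parameters. For $m$ objectives, Chekuri et al. [13] obtain the ratio $1-1/e-\varepsilon$ in time $n^{\mathrm{poly}(m/\varepsilon)}$. Udwani [14] and Spaeh and Miyauchi [15] give polynomial-time algorithms when the budget is large relative to $m$. Our problem has infinitely many objectives and an arbitrary budget.

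Our frontiers are approximate Pareto sets in the sense of Papadimitriou and Yannakakis [16]. Their size bound is exponential in the number of objectives, and it is superpolynomial on the straightforward grid of decay rates. Portfolios [17] meet a weaker requirement, because each objective may use a different member.

Our proofs borrow several ideas. The quantity $s(t)$ in Section 3.1 is Shtarkov's maximized likelihood [18], and also a sensitivity in the sense of Langberg and Schulman [19]. The partition of time is a Whitney-type decomposition. The subroutine in Section 3.2.2 combines conditional expectations, a perceptron-style mistake bound, multiplicative weights [21] and Frank–Wolfe steps [22]. Its large-budget case follows the approach of [14,15].

## 3. Material and methods

Let $G=(V,E)$ be a directed graph with $n\ge16$ nodes and nonnegative integer edge delays. A seed set $S$ is *feasible* if $1\le|S|\le k$. Seeds are active at time 0.

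Fix an integer horizon $D\ge2$. For $t\le D$, let $\nu_S(t)$ be the expected number of nodes activated at time exactly $t$. For $t>D$, put $\nu_S(t)=0$. A *freshness function* is a nonincreasing map $\varphi:[0,\infty)\to[0,\infty)$, and the propagation value is
$$PV_\varphi(S)=\sum_t\nu_S(t)\,\varphi(t).$$
We call $\varphi$ *log-convex* if it is positive and $\ln\varphi$ is convex.

The horizon is no restriction if all cascades end by time $D$. If $\varphi(t)\le\varphi(0)e^{-\lambda t}$, any horizon $D\ge\lambda^{-1}\ln(n/\varepsilon)$ changes values by a factor of at most $1+\varepsilon$. We assume $0<\varepsilon\le1/10$, and $O_\varepsilon$ hides constants that depend only on $\varepsilon$.

### 3.1. Problem definition and properties

**Definition 1.** A set $S$ *$\alpha$-dominates* a set $X$ on a class of freshness functions if $PV_\varphi(S)\ge\alpha\,PV_\varphi(X)$ for every $\varphi$ in the class. An *$\alpha$-frontier* is a list of feasible sets such that each feasible set is $\alpha$-dominated by some member.

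**Theorem 1.** For every network, budget and diffusion model with integer activation times, the log-convex freshness functions have a $(1-\varepsilon)$-frontier of size $\exp(O(M/\varepsilon))$.

Fix a feasible set $X$ and write $\nu=\nu_X$. We use only that $\nu\ge0$, $\nu(0)\ge1$ and $\sum_t\nu(t)\le n$. For real $t\ge0$ define
$$L(\lambda)=\sum_u\nu(u)e^{-\lambda u},\qquad H(t)=\inf_{\lambda\ge0}L(\lambda)e^{\lambda t},\qquad F=\ln H.$$
The function $F$ is concave and nondecreasing, with values in $[0,\ln n]$. For $t>0$ the infimum is attained at some $\lambda_t$, and
$$F(u)\le F(t)+\lambda_t(u-t)\qquad\text{for all }u\ge0. \tag{1}$$
Hence $\lambda_t$ is nonincreasing in $t$, and $t\lambda_t\le\ln n$.

For a log-convex $\varphi$ and integers $t\ge0$, put
$$s(t)=\frac{\nu(t)}{H(t)}\le1,\qquad \psi(t)=\varphi(t)H(t),\qquad P=PV_\varphi(X)=\sum_ts(t)\psi(t).$$
The weights $s$ do not depend on $\varphi$. We write $s(I)$ for their sum over the integers in $I$.

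#### 3.1.1. A variation inequality

The sequence $\psi$ may have many peaks. The next lemma bounds its total variation independently of $n$ and $D$.

**Lemma 1.** For every integer $T\ge0$, the sequence $0,\psi(0),\dots,\psi(T),0$ has total variation at most $2P$.

**Proof.** Choose one index from each peak and each interior valley. This gives $t_1<u_1<t_2<\dots<u_{r-1}<t_r$ with $\psi(u_i)<\min\{\psi(t_i),\psi(t_{i+1})\}$. The total variation equals $2\big(\sum_i\psi(t_i)-\sum_i\psi(u_i)\big)$.

Let $\rho_i=\ln(\varphi(t_i)/\varphi(t_i+1))\ge0$, and define
$$e_i(t)=\varphi(t_i)e^{-\rho_i(t-t_i)},\qquad e_i'(t)=\varphi(u_i)e^{-\lambda_{u_i}(t-u_i)}.$$
Log-convexity gives $e_i\le\varphi$ on the integers. By the definition of $H$,
$$\sum_t\nu(t)e_i(t)\ge\psi(t_i),\qquad\sum_t\nu(t)e_i'(t)=\psi(u_i). \tag{2}$$

For an integer $u>0$, combining $e_i(u)\le\varphi(u)$ with (1) yields
$$\psi(t_i)\le\psi(u)\,e^{(\lambda_u-\rho_i)(t_i-u)}.$$
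Each valley is lower than its two neighbouring peaks, so $\rho_i>\lambda_{u_i}>\rho_{i+1}$. Both $e_i(u_i)$ and $e_{i+1}(u_i)$ are at most $\varphi(u_i)=e_i'(u_i)$. Therefore, at integer times,
$$e_i(t)\le e_i'(t)\ \text{ for }t\ge u_i,\qquad e_{i+1}(t)\le e_i'(t)\ \text{ for }t\le u_i.$$

Given $t$, choose $j$ with $u_{j-1}\le t\le u_j$, where $u_0=0$ and $u_r=\infty$. Pair $e_i'$ with $e_i$ for $i<j$, and with $e_{i+1}$ for $i\ge j$. Only $e_j$ is left over, so
$$\sum_ie_i(t)-\sum_ie_i'(t)\le e_j(t)\le\varphi(t).$$
Multiply by $\nu(t)$, sum over $t$ and apply (2). □

#### 3.1.2. A partition of time

For an interval $I=[x,x+h)$, write $2I=[x-h/2,\,x+3h/2]$ and $3I=[x-h,\,x+2h]$. Call $I$ *smooth* if
$$x>h\qquad\text{and}\qquad h(\lambda_{x-h}-\lambda_{x+2h})\le1.$$
Let $J=\lfloor\log_2D\rfloor+1$. Starting from $[0,2^J)$, repeatedly halve every interval that is not smooth and has length greater than 1. The resulting intervals are the *pieces*.

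Let $Q\ge2$ be a power of two. Cut each piece of length $h>Q$ into $Q$ equal *blocks*, and cut every other piece into single times. We regard a block as a set of integers $B=\{a,\dots,b\}$. Every block satisfies $b\le(1+1/Q)a$. Pieces and blocks depend on $X$ but not on $\varphi$.

Below, maxima and minima of $\psi$ are taken over integers, and $\operatorname{osc}$ denotes maximum minus minimum.

**Lemma 2.** There are $O(M)$ pieces, and each piece $I$ has $s(I)\le e^2$. With $C_0=4000$, every log-convex $\varphi$ satisfies
$$\sum_Bs(B)\operatorname{osc}_B\psi\le C_0P/Q. \tag{3}$$

**Proof.** *Number of pieces.* It suffices to count the non-smooth dyadic intervals. Only $O(J)$ of them have $x\le h$. Each of the others lies in a range $[T,2T)$, where $T\ge2h$ is a power of two.

For fixed $T$ and $h$, the differences $\lambda_{x-h}-\lambda_{x+2h}$ sum to at most $3\lambda_{T/2}$. So at most $\min\{T/h,\,3h\lambda_{T/2}\}$ of these intervals are non-smooth. Summing two geometric series over $h$ gives $O(\sqrt{T\lambda_{T/2}})$. By (1),
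$$\sum_TT\lambda_{T/2}\le4\sum_T\big(F(T/2)-F(T/4)\big)\le4\ln n.$$
By Cauchy–Schwarz, the total count is $O(J+\sqrt{J\ln n})=O(M)$.

*Weight of a piece.* A non-smooth piece contains a single time and has weight at most 1. For a smooth piece $I=[x,x+h)$, let $\tilde H(t)=L(\lambda_x)e^{\lambda_xt}$. The function $\ln(\tilde H/H)$ is nonnegative, vanishes at $x$, and is $(1/h)$-Lipschitz on $3I$. Thus $H\le\tilde H\le e^2H$ on $3I$. Since $\sum_t\nu(t)/\tilde H(t)=1$, we get $s(I)\le e^2$.

*Bounded overlap.* Suppose that $I$ and $I'$ are smooth pieces, $2I$ meets $2I'$, and $|I'|\le|I|/16$. The triple of the parent of $I'$ contains $2I'$ and has length at most $3|I|/8$, so it lies in $3I$. That parent is then smooth and would not have been halved, a contradiction.

Hence the smooth pieces whose doubles contain a given point have at most four different lengths. There are at most three of each length, so at most 12 in all. By Lemma 1,
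$$\sum_{I\text{ smooth}}\operatorname{osc}_{2I}\psi\le24P.$$

*Oscillation.* Only pieces with $h>Q$ contribute to (3), and these are smooth. On such a piece, the sequence $\varphi\tilde H$ is positive and log-convex, hence convex. Its increments within $I$ are therefore at most $(2/h)\max_{2I}\varphi\tilde H$ in absolute value. The factor $H/\tilde H\le1$ has increments at most $1/h$ in absolute value. So each block $B\subseteq I$ has
$$\operatorname{osc}_B\psi\le(3e^2/Q)\max_{2I}\psi.$$
Finally, summing over smooth pieces,
$$\sum_Is(I)\max_{2I}\psi\le\sum_ts(t)\psi(t)+e^2\sum_I\operatorname{osc}_{2I}\psi\le(1+24e^2)P.$$
Since $3e^2(1+24e^2)<4000$, this proves (3). □

Put $c_B=\min_B\psi$. Inequality (3) implies
$$\sum_Bs(B)\,c_B\ge(1-C_0/Q)P. \tag{4}$$

#### 3.1.3. Size of the frontier

We use Bronshtein's theorem [20]: for $0<\delta\le1$, the concave 1-Lipschitz functions from $[0,1]$ to $[-1,1]$ can be covered by $\exp(O(\delta^{-1/2}))$ balls of radius $\delta$ in the uniform norm.

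**Proof of Theorem 1.** Let $Q$ be the least power of two with $Q\ge C_0/\varepsilon$, and number the blocks $B_1,B_2,\dots$ from left to right. Give each feasible set a signature with three parts.

1. *Its partition into pieces.* This is a binary tree with $O(M)$ leaves, so there are $2^{O(M)}$ possibilities.

2. *The integers $\lfloor\varepsilon^{-1}\sum_{i\le j}s(B_i)\rfloor$ for all $j$.* This sequence is nondecreasing, and its length and values are $O(M/\varepsilon)$. There are $2^{O(M/\varepsilon)}$ possibilities.

3. *An approximation of $F$ within $2\varepsilon$ on $\{0,\dots,D\}$.* First round $F(0),F(1/2),F(1),F(2),F(4),\dots,F(2^J)$ down to multiples of $\varepsilon$. These values are nondecreasing and $\binom{a+b}{a}\le e^{2\sqrt{ab}}$, so there are $\exp(O(M/\sqrt\varepsilon))$ possibilities.

   For $T=1,2,4,\dots,2^{J-1}$, let $A_T$ be $2\varepsilon$ plus twice the difference of the rounded values at $T$ and $T/2$. By (1), the slope of $F$ on $[T,2T]$ is at most $A_T/T$. After rescaling, Bronshtein's theorem specifies $F-F(T)$ on this range within $\varepsilon$ using $O(\sqrt{A_T/\varepsilon})$ bits. Since $\sum_TA_T\le2\ln n+2\varepsilon J$, the total is $O(M/\sqrt\varepsilon)$ bits.

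Thus there are $\exp(O(M/\varepsilon))$ signatures. Keep one feasible set for each signature that occurs.

Suppose $X'$ has the same signature as $X$, and mark its quantities with primes. Then $H'\ge e^{-4\varepsilon}H$ on $\{0,\dots,D\}$, so
$$PV_\varphi(X')=\sum_ts'(t)H'(t)\varphi(t)\ge e^{-4\varepsilon}\sum_Bs'(B)\,c_B.$$
All partial sums of $s'(B_i)-s(B_i)$ have absolute value at most $\varepsilon$. The numbers $c_{B_i}$ form a subsequence of $\psi$. Summation by parts and Lemma 1 give
$$\Big|\sum_B\big(s'(B)-s(B)\big)c_B\Big|\le2\varepsilon P.$$
Together with (4), this shows $PV_\varphi(X')\ge e^{-4\varepsilon}(1-3\varepsilon)P\ge(1-7\varepsilon)P$ for every log-convex $\varphi$. Replace $\varepsilon$ by $\varepsilon/7$. □

### 3.2. Approximation algorithm for the frontier

We now use the live-edge description of DIC and DLT [1, proofs of Theorems 4 and 6]. Each node independently selects its live incoming edges. In DIC, each edge is live independently with its propagation probability. In DLT, at most one incoming edge is live, chosen according to the influence weights. Activation times are distributed as the distances from the seed set along live edges, with delays as lengths.

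Write $\mathrm{top}(\varphi)=\max_vPV_\varphi(\{v\})$. Running times count operations on real numbers.

**Theorem 2.** Under DIC or DLT, given $\varepsilon$ and $\zeta\in[\varepsilon/n,1]$, a randomized algorithm outputs $\exp(O_\varepsilon(M\log\log n))$ feasible sets in time
$$\exp\big(O_\varepsilon(M\log^3M)\big)\cdot k(n+|E|)/\zeta.$$
With probability at least $4/5$, for every feasible $X$ there is an output set $S$ such that
$$PV_\varphi(S)\ge(1-1/e-\varepsilon)\,PV_\varphi(X)-\zeta\,\mathrm{top}(\varphi) \tag{5}$$
for all log-convex $\varphi$. The same $S$ satisfies (5) for every freshness function if $X$ is evaluated under $t\mapsto\varphi((1+\varepsilon)t)$.

We have $\mathrm{top}(\varphi)\le n\varphi(0)\le n\,PV_\varphi(X)$. So the choice $\zeta=\varepsilon/n$ gives a $(1-1/e-2\varepsilon)$-frontier with no additive term. For fixed $\varepsilon$ and $D\le n^{1/(\ln\ln n)^7}$, both exponential factors in the theorem are $n^{o(1)}$.

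#### 3.2.1. Reduction to few freshness functions

A signature is not directly useful for optimization, because adding a seed can move activations out of a block. We replace it by a few *tests*. A test is a freshness function $g$ with $g(0)=1$.

**Lemma 3.** Each feasible $X$ has a family of at most $m=O(M/\varepsilon^2)$ tests with the following properties.

(a) For every log-convex $\varphi$ there are coefficients $\kappa_g\ge0$ such that $\sum_g\kappa_gg\le\varphi$ on $\{0,\dots,D\}$ and
$$\sum_g\kappa_gPV_g(X)\ge(1-4\varepsilon)PV_\varphi(X).$$

(b) The same holds for every freshness function $\varphi$, with $t\mapsto\varphi((1+\varepsilon)t)$ on the right side of the last inequality.

(c) The family belongs to a collection of $\exp(O_\varepsilon(M\log\log n))$ families that can be enumerated from $n,D,\varepsilon$ alone.

**Proof.** Let $Q$ be the least power of two with $Q\ge2C_0/\varepsilon^2$. Consider a block $B=\{a,\dots,b\}$ in a piece of length $h$. If $a<b$, let $\lambda$ be $\lambda_a$ rounded up to a multiple of $1/h$. If $a=b$, let $\lambda=0$. Put $q_B(t)=e^{-\lambda(t-a)}/H(a)$. By (1) and smoothness,
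$$e^{-2/Q}\le q_B(t)H(t)\le1\qquad(t\in B). \tag{6}$$

The block contributes a *deadline* $\mathbf 1[t\le b]$ and a *ramp*
$$\big(e^{-\lambda(\max\{t,a\}-a)}-(1+\varepsilon)e^{-\lambda(b-a)}\big)^+.$$
We omit zero ramps and scale the others to equal 1 at time 0. There are $2^{O(M)}$ partitions. Since $h\lambda_a\le a\lambda_a\le\ln n$ when $a<b$, each rate has $O(\log n)$ possible values. This proves (c).

For (b), take the step function that equals $\varphi(b)$ on each block. It is a nonnegative combination of the deadlines, and it lies between $\varphi((1+\varepsilon)t)$ and $\varphi(t)$.

For (a), call $B$ *regular* if $\varphi(b)\le(1+\varepsilon)c_Bq_B(b)$. For $t\in B$ define
$$\tilde\varphi(t)=\begin{cases}\varphi(b)+c_B\big(q_B(t)-(1+\varepsilon)q_B(b)\big)^+&\text{if $B$ is regular},\\ \varphi(b)&\text{otherwise.}\end{cases}$$
By (6), $c_Bq_B\le\varphi$ on $B$. Hence $\tilde\varphi(t)\le\max\{\varphi(b),c_Bq_B(t)\}\le\varphi(t)$.

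Subtracting a nonnegative multiple of each ramp from $\tilde\varphi$ leaves a function that is constant on blocks. No ramp changes between consecutive blocks, so the drop after $B$ is $\varphi(b)-\tilde\varphi(b+1)\ge0$. The value on the last block is nonnegative. Thus $\tilde\varphi$ is a nonnegative combination of the tests.

On a regular block, $\varphi(b)\ge c_Bq_B(b)$ gives
$$\tilde\varphi(t)\ge c_B\big(q_B(t)-\varepsilon q_B(b)\big)\ge(1-\varepsilon)e^{-2/Q}\,c_B/H(t).$$
On any other block, (6) gives $\psi(b)>(1+\varepsilon/2)c_B$, so $c_B\le(2/\varepsilon)\operatorname{osc}_B\psi$. By (3), these blocks contribute at most $\varepsilon P$ to the sum in (4). Therefore
$$\sum_t\nu(t)\tilde\varphi(t)\ge(1-\varepsilon)e^{-2/Q}(1-2\varepsilon)P\ge(1-4\varepsilon)P.\qquad□$$

#### 3.2.2. Meeting several coverage targets

The number of tests grows with $n$, so the enumeration in [13] is too slow here. We give a self-contained subroutine.

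For $j=1,\dots,m$, let $U_j$ be a finite set with positive weights, and write $\int$ for weighted summation over it. Each node $v$ covers a set $C_j(v)\subseteq U_j$, and $f_j(S)$ is the weight covered by $S$. Let $N\ge mn$ bound the total size of these set systems.

**Lemma 4.** Suppose some feasible $X$ has $f_j(X)\ge1$ for all $j$. Then a feasible $S$ with $f_j(S)\ge1-1/e-\varepsilon$ for all $j$ can be found in time
$$\exp\big(O(m\varepsilon^{-4}\log^3(2m/\varepsilon))\big)\,N\log N+O(kmn).$$

**Proof.** Put $\eta=(2/\varepsilon)\ln(2m)$ and $\delta=\varepsilon/(4\eta)$.

**Case 1: $k\ge4m/(\varepsilon\delta)$.** Let $d_j=1-\min\{1,f_j(S)\}$ for the current set $S$, which starts empty. While some node lowers some $d_j$ by more than $\delta$, add it. This uses at most $m/\delta$ seeds and leaves a budget $k'\ge(1-\varepsilon/4)k$.

Put $\beta=1-(1-\varepsilon/4)/k$ and $a_t=\eta\beta^{k'-t}$. At step $t=1,\dots,k'$, add the node that minimizes the new value of $\sum_je^{a_td_j}$. By submodularity, a uniformly random node of $X$ lowers $d_j$ by an amount $\gamma\in[0,\delta]$ with mean at least $d_j/k$. Since $e^{-a_t\gamma}\le1-(1-\varepsilon/4)a_t\gamma$,
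$$\mathbb E\,e^{a_t(d_j-\gamma)}\le e^{a_{t-1}d_j}.$$
So the potential never increases. At the end, $d_j\le\beta^{k'}+(\ln m)/\eta\le1/e+\varepsilon$. Maintaining the marginal gains gives total time $O(N+kmn)$.

**Case 2: $k<4m/(\varepsilon\delta)$.** We maintain an estimate of what each node of $X$ covers, and we correct it after each failed attempt to build $S$.

Let $K$ be the convex set of arrays $p=(p_{ji})$ of nonnegative functions $p_{ji}$ on $U_j$, for $i=1,\dots,k$, such that for each $j$
$$\sum_ip_{ji}\le1\ \text{ pointwise},\qquad\sum_i\int p_{ji}=1.$$
Use the Euclidean norm
$$\|p\|^2=\sum_{j,i}\Big(\int p_{ji}^2+\Big(\int p_{ji}\Big)^2\Big).$$
Members of $K$ have squared norm at most $2m$ and nonnegative inner products. So $K$ has squared diameter at most $4m$.

List $X$ as $x_1,\dots,x_k$, allowing repetitions. Let $y_{ji}$ be the indicator of $C_j(x_i)\setminus\bigcup_{l<i}C_j(x_l)$, divided by $f_j(X)$. Then $y\in K$ and $y_{ji}\le\mathbf 1_{C_j(x_i)}$. The algorithm does not know $y$.

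*One pass.* Given $p\in K$, start with $S_0=\emptyset$ and weights $\pi_j=1$. At step $i=1,\dots,k$, call $j$ *open* if $f_j(S_{i-1})<1$. For open $j$, define
$$w_{ji}=\mathbf 1[\text{not covered by }S_{i-1}]\prod_{l>i}(1-p_{jl}),\qquad\ell_{ji}(q)=\int w_{ji}\,q_{ji},$$
$$z_{ji}(v)=\max\Big\{-\delta,\ \ell_{ji}(p)-\int_{C_j(v)}w_{ji}\Big\}.$$
A node $v$ is *admissible* if $z_{ji}(v)\le\delta$ for all open $j$. If there is none, abort. Otherwise add an admissible node $v_i$ that minimizes $\sum_{j\text{ open}}\pi_jz_{ji}(v_i)$, and multiply each open weight $\pi_j$ by $1+\eta z_{ji}(v_i)$.

We have $\ell_{ji}(q)=\int q_{ji}-\int(1-w_{ji})q_{ji}$ and
$$\int(1-w_{ji})^2\le\int(1-w_{ji})\le f_j(S_{i-1})+1\le2.$$
Hence $\|\ell_{ji}\|^2\le3$. Let $\hat\pi_{ji}$ be the share of $\pi_j$ in the total weight before step $i$, and put
$$\ell=\sum_i\sum_{j\text{ open}}\hat\pi_{ji}\,\ell_{ji}.$$
The terms act on orthogonal coordinates, so $\|\ell\|^2\le3k$.

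*Claim.* If the pass does not produce the required set, then one of the following holds.

- (A) Some $\ell_{ji}$ defined during the pass has $|\ell_{ji}(p-y)|>\delta$.
- (B) The pass is completed and $\ell(p-y)\ge1/(2\eta)$.

Suppose (A) is false. Then $x_i$ is admissible at step $i$, and $z_{ji}(x_i)\le\ell_{ji}(p-y)$ for all open $j$. So the pass is completed. Some $j$ has $f_j(S_k)<1-1/e-\varepsilon$, and this $j$ is open throughout. Consider
$$\Gamma_i=\int\Big(1-\mathbf 1[\text{not covered by }S_i]\prod_{l>i}(1-p_{jl})\Big).$$
Since $1-e^{-u}\ge(1-1/e)u$ on $[0,1]$, we have $\Gamma_0\ge1-1/e$. Also $\Gamma_k=f_j(S_k)$ and
$$\Gamma_{i-1}-\Gamma_i=\ell_{ji}(p)-\int_{C_j(v_i)}w_{ji}\le z_{ji}(v_i).$$
Therefore $\sum_iz_{ji}(v_i)>\varepsilon$. The positive terms sum to at most $\sum_i\ell_{ji}(p)\le1$. So the absolute values sum to at most 2, and the squares sum to at most $2\delta$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the final weight satisfies
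$$\ln\pi_j\ge\eta\varepsilon-2\eta^2\delta=\ln(2m).$$
The total weight has thus at least doubled. By the choice of the nodes $v_i$,
$$\ln2\le\eta\sum_i\sum_{j\text{ open}}\hat\pi_{ji}\,z_{ji}(v_i)\le\eta\,\ell(p-y).$$
This proves the claim.

*Correcting the estimate.* Suppose a linear functional $\Lambda$ has $\|\Lambda\|\le1$ and $\Lambda(p-y)\ge\gamma$, where $0<\gamma\le1$. Put $\Phi(q)=\|q-p\|^2+2\gamma\Lambda(q)$, so that $\Phi\ge\Phi(p)-\gamma^2$ everywhere.

Start at $q=p$. While some $q'\in K$ has $\langle\nabla\Phi(q),q'-q\rangle<-\gamma^2/2$, move a fraction $\gamma^2/(16m)$ of the way to $q'$. Each move lowers $\Phi$ by at least $\gamma^4/(64m)$, so there are at most $64m/\gamma^2$ moves. Linear minimization over $K$ is done by sorting: for each $j$, choose the best index $i$ at each point of $U_j$ and solve a fractional knapsack problem. The final point $p'$ satisfies
$$\|y-p'\|^2=\Phi(y)-\Phi(p')-\langle\nabla\Phi(p'),y-p'\rangle\le\Phi(y)-\Phi(p)+\tfrac32\gamma^2\le\|y-p\|^2-\tfrac12\gamma^2.$$

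*Enumeration.* Start from any $p\in K$, and alternate passes with corrections. In case (A) use $\Lambda=\pm\ell_{ji}/\sqrt3$ and $\gamma=\delta/\sqrt3$. In case (B) use $\Lambda=\ell/\sqrt{3k}$ and $\gamma=1/(2\eta\sqrt{3k})$. By the diameter bound, at most $Y=24m/\delta^2$ corrections of type (A) and $96mk\eta^2$ of type (B) precede a successful pass.

A correction of type (B) needs no information about $y$. A correction of type (A) is specified by its pass number, the pair $(j,i)$ and a sign. Try all lists of at most $Y$ such specifications, each for at most $R=Y+96mk\eta^2+1$ passes. Discard a run if its next correction is undefined. There are at most $(2mkR+1)^Y$ lists, and one of them succeeds. Since $k$ and $R$ are polynomial in $m/\varepsilon$, the time bound follows. □

#### 3.2.3. The Frontier algorithm

A *plan* is a family from Lemma 3(c) together with a target $r_g\in[1,n]$ for each of its tests, where $r_g$ is a power of $1+\varepsilon$. The number of plans is $\Pi=\exp(O_\varepsilon(M\log\log n))$.

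A *reverse sample* for a test $g$ adapts the construction of [8]. Draw a uniform node $v$, a live-edge graph and a uniform $\xi\in(0,1]$. Return all nodes $u$ whose live distance $d(u,v)$ satisfies $d(u,v)\le D$ and $g(d(u,v))\ge\xi$. A set $S$ meets this sample with probability $PV_g(S)/n$.

**Algorithm 1. Frontier**

*Input:* $G,k,D,\varepsilon,\zeta$. *Output:* one feasible set for each plan, found as follows.

1. For each test $g$, draw $\theta_g=\lceil C\varepsilon^{-2}(n/r_g)(k\ln n+\ln(m\Pi))\rceil$ reverse samples, where $C$ is a large constant. Drop $g$ if this exceeds the time limit specified below.
2. For each retained test, let $\widehat{PV}_g(S)$ be $n/\theta_g$ times the number of samples that $S$ meets.
3. Run the procedure of Lemma 4 on the functions $\widehat{PV}_g/((1-\varepsilon)r_g)$. Output its result, or any feasible set if there is none.

**Proof of Theorem 2.** Imagine that all samples are drawn in full. By Chernoff bounds and a union bound, with probability at least $9/10$ every plan, test and feasible $S$ satisfy
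$$\big|\widehat{PV}_g(S)-PV_g(S)\big|\le\varepsilon\max\{PV_g(S),r_g\}. \tag{7}$$

A sample is generated by Dijkstra's algorithm on reversed edges. This examines the incoming edges of sampled nodes only. Each node is sampled with probability at most $\mathrm{top}(g)/n$. So the expected time for $g$ is $O(\theta_g(n+|E|)\,\mathrm{top}(g)\log n/n)$. If $r_g\ge\zeta\,\mathrm{top}(g)/m$, this is
$$O\big(\varepsilon^{-2}m\,(k\ln n+\ln(m\Pi))\,(n+|E|)\log n/\zeta\big).$$
Set the time limit to $10m\Pi$ times this bound. By Markov's inequality, with probability at least $9/10$ every dropped test has $r_g<\zeta\,\mathrm{top}(g)/m$. The limit also bounds the size of the set systems. The running time now follows from Lemma 4 and $\log\log n=O(\log M)$.

Assume both events, and fix a feasible $X$. Since $1\le PV_g(X)\le n$, some plan consists of the tests of $X$ with targets satisfying $(1-\varepsilon)PV_g(X)\le r_g\le PV_g(X)$. By (7), $X$ meets the hypothesis of Lemma 4 for this plan. Let $S$ be the output.

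By (7) again, each retained test has $PV_g(S)\ge(1-1/e-3\varepsilon)r_g$. Consequently every test, retained or dropped, has
$$PV_g(S)\ge(1-1/e-3\varepsilon)\,r_g-\zeta\,\mathrm{top}(g)/m.$$
Multiply by the coefficients $\kappa_g$ of Lemma 3 and sum. Since $\kappa_gg\le\varphi$, we have $\kappa_g\mathrm{top}(g)\le\mathrm{top}(\varphi)$. Hence
$$PV_\varphi(S)\ge\sum_g\kappa_gPV_g(S)\ge(1-1/e-8\varepsilon)\,PV_\varphi(X)-\zeta\,\mathrm{top}(\varphi).$$
Lemma 3(b) gives the statement for arbitrary freshness functions in the same way. Replace $\varepsilon$ by $\varepsilon/8$. □

## 4. Results and Discussion

### 4.1. Seeding under an uncertain freshness function

**Corollary 1.** Fix $\varepsilon$, and let $D\le n^{1/(\ln\ln n)^7}$. Suppose we are given any number of log-convex functions $\varphi_1,\dots,\varphi_r$ and positive benchmarks $b_1,\dots,b_r$. Under DIC or DLT, the problem
$$\max_{|S|\le k}\ \min_i\ PV_{\varphi_i}(S)/b_i$$
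has a randomized polynomial-time $(1-1/e-\varepsilon)$-approximation.

**Proof.** Compute a frontier by Theorem 2 with $\zeta=\varepsilon/n$. One member $(1-1/e-2\varepsilon)$-dominates an optimal set. The value of a single simulated cascade lies in $[\varphi_i(0),n\varphi_i(0)]$. So polynomially many simulations estimate the values of all members within a factor $1\pm\varepsilon$, with high probability. Return the member with the best estimate, and rescale $\varepsilon$. □

Under DIC the constant $1-1/e$ cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$, since one constant freshness function already encodes maximum coverage [2,23]. For these horizons, uncertainty about log-convex decay therefore costs nothing in the approximation ratio. Uncertainty about network parameters, by contrast, rules out any constant ratio within the budget unless $\mathrm P=\mathrm{NP}$ [12].

### 4.2. Optimality of the frontier size

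Both lower bounds use disjoint directed stars, padded with isolated nodes. All edges have probability or weight 1, so the instances are valid under both DIC and DLT.

**Theorem 3.** For each $\alpha\in(0,1]$ there is $c>0$ with the following property. Let $n$ be sufficiently large, $\ln n\le D\le n^c$ and $M\le k\le n^{1/3}$. Then on some $n$-node network, every $\alpha$-frontier for the functions $e^{-\lambda t}$, $\lambda>0$, has at least $e^{cM}$ members.

**Proof.** Put $A=\lfloor\ln n/(2\ln D)\rfloor$ and $\beta=\sqrt{3\ln(9/\alpha)/A}$. For small $c$ we have $D^{-1/2}\le\beta\le1$. Let $t_1=\lceil\sqrt D\rceil$ and $t_{i+1}=\lceil e^\beta t_i\rceil$, and let $t_R$ be the last term that is at most $D$. Consecutive ratios lie in $[e^\beta,e^{2\beta}]$, so $R=\Omega_\alpha(M)$ and $R\le M$.

Put $q=\lfloor\alpha R/8\rfloor$ and $z=\lfloor k/q\rfloor$, so that $qz\le k\le2qz$. For each $i\le R$, create a group of $z$ stars, each with $t_i^A\le\sqrt n$ leaves at delay $t_i$. This uses at most $n$ nodes.

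At rate $A/t_i$, the leaves of one star in group $i$ are worth $v_i=(t_i/e)^A\ge n^{1/10}$. The leaves of one star in group $j$ are worth
$$v_i\exp\big(-A(e^y-1-y)\big),\qquad y=\ln(t_j/t_i).$$
The function $e^y-1-y$ is convex, vanishes at 0, and is at least $\beta^2/3$ at $y=\pm\beta$. Since $|y|\ge|i-j|\beta$, the displayed value is at most $v_i(\alpha/9)^{|i-j|}$. So the leaves of all other groups together are worth at most $\alpha zv_i/4$. The seeds themselves contribute at most $k\le\alpha zv_i/4$.

Let $X$ consist of all centers of some $q$ groups. If group $i$ is among them, then $X$ has value at least $zv_i$ at rate $A/t_i$. Any feasible set that $\alpha$-dominates $X$ must therefore contain at least $\alpha z/2$ centers of that group.

A feasible set can do this for at most $4q/\alpha\le R/2$ groups. It thus dominates at most a fraction $2^{-q}$ of the $\binom Rq$ choices of $X$. Every frontier has at least $2^q$ members, which proves the theorem for small enough $c$. □

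### 4.3. Effect of the freshness function

Piecewise linear freshness functions are also proposed in [1]. They behave differently, even when they are convex.

**Theorem 4.** Fix $\alpha\in(0,1]$. Let $n$ be sufficiently large and $\ln^2n\le D\le n^{1/8}$. For each class below, there are an $n$-node network and a budget for which every $\alpha$-frontier has at least the stated size.

(a) For the deadlines $\mathbf 1[t\le b]$, the size is $n^{\Omega(\log D/\log\log n)}$.

(b) For the linear decays $(b+1-t)^+$, the size is $n^{1/32}$.

**Proof.** Choose the budget $k$ and a growth factor $\Delta$ as follows:
$$\text{(a)}\ \ k=\Big\lfloor\frac{\ln n}{8\ln\ln n}\Big\rfloor,\ \ \Delta=\Big\lceil\frac{4k}\alpha\Big\rceil;\qquad\text{(b)}\ \ k=\Big\lfloor\frac{\ln n}{8\ln D}\Big\rfloor,\ \ \Delta=\Big\lceil\frac{4k(D+1)}\alpha\Big\rceil.$$
In both cases $\Delta^{2k}\le\sqrt n$, and $W=\lfloor D/(2k)\rfloor$ is at least $\sqrt D$.

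For $1\le i\le k$ and $1\le x\le W$, create a star $(i,x)$ with two sets of leaves:

- $\Delta^{2i-1}$ leaves at delay $2W(i-1)+x$;
- $\Delta^{2i}$ leaves at delay $2Wi+1-x$.

This uses at most $2D\sqrt n\le n$ nodes. Let $X$ contain one center $(i,x_i)$ for each $i$, and suppose that a feasible set $S$ $\alpha$-dominates $X$.

At integer times, the linear decay with integer parameter $b\le D$ lies between the deadline $b$ and $D+1$ times that deadline. So in both cases, by every time $b\le D$, the set $S$ activates at least $4k/\Delta$ times as many nodes as $X$.

By time $2W(i-1)+x_i$, the set $X$ activates at least $\Delta^{2i-1}$ nodes. If $S$ has no center $(i,x)$ with $x\le x_i$, it activates at most $3k\Delta^{2i-2}$ nodes by then, which is too few. The same comparison at time $2Wi+1-x_i$, between $\Delta^{2i}$ and $3k\Delta^{2i-1}$, shows that $S$ has a center $(i,x)$ with $x\ge x_i$.

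These conditions hold for all $k$ values of $i$, and $|S|\le k$. Hence $S=X$. A frontier must therefore contain all $W^k\ge D^{k/2}$ choices of $X$, which gives both bounds. □

In particular, the factor $1+\varepsilon$ on time in the last statement of Theorem 2 cannot simply be removed.

## 5. Conclusions

Different freshness functions can call for very different seeds, but for log-convex decay the number of essentially different choices is small. For a fixed approximation factor below 1, and in the range of Theorem 3, the worst-case size of the frontier is $\exp(\Theta(\sqrt{\log n\log D}))$. Under DIC and DLT with $D\le n^{1/(\ln\ln n)^7}$, a frontier with the greedy ratio can be computed in randomized polynomial time, before the freshness function is chosen.

The algorithm has large hidden constants, and we have not evaluated it experimentally. For horizons polynomial in $n$, Theorem 1 still gives a frontier of polynomial size, but our running time becomes $n^{O_\varepsilon((\log\log n)^3)}$. Whether polynomial time is possible there remains open.
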